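\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Completely Exact Penalty Functions for Free-Endpoint Problems:\\
A Sharp Time Horizon for Lipschitz Systems with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolgopolik and Fominyh showed that penalising the $L^p$ residual of the state equation preserves local minimisers and
stationary points within a prescribed sublevel set. We determine how far this restriction can be removed for problems
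with bounded controls, dynamics that are globally $L$-Lipschitz in the state, and costs that are convex in the state.
For each $1<p<\infty$ we find an explicit constant $\tau_p<\pi/2$. If the horizon $T$ satisfies $LT<\tau_p$, or the
state is scalar, then the penalty function is completely exact on the whole space for all large penalty parameters. If
$LT>\tau_p$, then in every dimension $d\ge2$ there is a smooth time-varying problem with a positive definite quadratic
cost whose penalty function has an infeasible local minimiser for every large penalty parameter. One has
$\tau_2=\frac12\ln3+\frac1{\sqrt2}\arctan\sqrt2\approx1.2248$. The case $LT=\tau_p$ is left open.

We also find the critical horizon for every smooth positive time weight in the residual. For $p=2$ the weight
$e^{-\gamma t}$, $\gamma\ge0$, makes it infinite precisely when $\gamma\ge2\sqrt2L$. The results extend to Lipschitz
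differential inclusions with compact convex values.
\end{abstract}

\section{Introduction}

Exact penalty functions go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. One adds to the cost
$\mathcal I$ a multiple of a measure $\varphi$ of constraint violation, and asks whether
$\Phi_\lambda=\mathcal I+\lambda\varphi$ has the same global minimisers as the constrained problem for a finite
$\lambda$. A local search method needs more, since it may stop at an infeasible local minimiser or stationary point. A
penalty function that also preserves local minimisers and stationary points is called completely exact.

Dolgopolik and Fominyh \cite{PartI} studied the penalty term $\varphi(x,u)=\|\dot x-f(x,u,t)\|_p$ for free-endpoint
optimal control problems. Under verifiable assumptions they proved complete exactness on a sublevel set
$\{\Phi_\lambda<c\}$, for all $\lambda$ above a threshold that may depend on $c$. Their theorems give no information
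above the level $c$ (see \cite[Remark~2]{PartI}). The known general condition for removing this restriction
(\cite[Theorem~2]{PartII}; see also \cite[Section~3.3]{Unifying}) requires a globally Lipschitz cost, and so excludes
quadratic costs. The more recent criteria for unbounded \cite{JPT} and infinite dimensional \cite{WellPosed} problems
concern global exactness. Residual functionals without a cost are analysed in \cite{ETO,TimePar}.

Our goal is to find out how far the restriction to a sublevel set can be removed. We consider problems on $[0,T]$ with
bounded controls, a right-hand side that is globally $L$-Lipschitz in $x\in\mathbb R^d$, and costs that are convex in
$x$ and of arbitrary growth. We allow a smooth positive weight in the penalty term,
$$
  \varphi(x,u)=\Big(\int_0^T\omega(t)\,|\dot x(t)-f(x(t),u(t),t)|^p\,dt\Big)^{1/p},\qquad 1<p<\infty,
$$
so that \cite{PartI} corresponds to $\omega\equiv1$. The answer is given by a critical horizon $T^*=T^*(p,L,\omega)$,
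which is defined by a scalar differential equation of Riccati type.

If $T<T^*$ or $d=1$, then for every such problem $\Phi_\lambda$ is completely exact on the whole space for all large
$\lambda$ (Theorem~\ref{Th_Short}). If $T>T^*$ and $d\ge2$, then there is a single smooth time-varying regulator
problem with a positive definite quadratic cost for which $\Phi_\lambda$ has an infeasible local minimiser for
\emph{every} large $\lambda$ (Theorem~\ref{Th_Long}). In this example the cost is strictly convex and $\varphi$ has no
infeasible stationary points, so the spurious minimisers come only from adding the two. The least penalty parameter
that works on $\{\Phi_\lambda<c\}$ then grows exactly like $\sqrt c$.

For $\omega\equiv1$ one has $LT^*<\pi/2$ for all $p$, so that changing the exponent does not remove the obstruction. A
decaying weight does: $T^*=+\infty$ for $\omega(t)=e^{-\gamma_pLt}$ with an explicit constant $\gamma_p$. This rate is
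optimal among all smooth weights, since any weight with $T^*\ge T$ varies on $[0,T]$ by a factor of at least
$e^{\gamma_p(LT-2)}$.

Several tools in the proofs are classical. We add an exact derivative governed by a Riccati inequality, as in Legendre's
treatment of the second variation, and remove a side condition by the compactness argument behind Finsler's lemma
\cite{Finsler}. The counterexample traps trajectories by a fine oscillating structure, an effect familiar from wiggly
energies \cite{ACJ}. Exponential weights go back to Bielecki \cite{Bielecki}, and an exponentially weighted residual is
considered as a merit function in \cite[Appendix~C]{TimePar}.

Section~\ref{Sec_Horizon} introduces the critical horizon. The two main theorems are in Section~\ref{Sec_Control}, and
Section~\ref{Sec_Incl} carries them over to differential inclusions. The counterexample is constructed in Appendix~A,
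and the computations concerning $T^*$ are collected in Appendix~B.

\section{Complete Exactness and the Critical Horizon}
\label{Sec_Horizon}

Fix $1<p<+\infty$, $1\le q\le+\infty$ and $L>0$, and put $p'=p/(p-1)$. We write $|\cdot|$ for the Euclidean norm, use
the induced norm for matrices, and set $j(v)=|v|^{p-2}v$, $j(0)=0$. The problem under study is
\begin{equation}\label{Problem}
\begin{split}
  &\min\ \mathcal I(x,u)=\int_0^T\theta(x(t),u(t),t)\,dt+\zeta(x(T))\\
  &\text{subject to }\ \dot x(t)=f(x(t),u(t),t),\quad t\in[0,T],\quad x(0)=x_0,\quad u\in U.
\end{split}
\end{equation}
As in \cite{PartI}, the pair $z=(x,u)$ lies in $X=W^d_{1,p}(0,T)\times L^m_q(0,T)$, with the norm
$\|z\|=\|x\|_{1,p}+\|u\|_q$.

\begin{definition}
Problem \eqref{Problem} belongs to \emph{the class} $\mathcal C_L$ if
\begin{enumerate}
\item $U\subset L_q^m(0,T)$ is nonempty, closed, and bounded in $L^m_\infty(0,T)$;
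\item $f$ is continuous, and $|f(x,u,t)-f(x',u,t)|\le L|x-x'|$ for all $x,x',u,t$;
\item $\theta$ and $\zeta$ are real-valued, continuous, and convex in $x$.
\end{enumerate}
\end{definition}

A \emph{weight} is a positive $C^\infty$ function $\omega$ on $[0,+\infty)$. Given a weight, put
$$
  \|v\|_\omega=\Big(\int_0^T\omega|v|^p\,dt\Big)^{1/p},\qquad
  \varphi(x,u)=\|\dot x-f(x,u,\cdot)\|_\omega,\qquad \Phi_\lambda=\mathcal I+\lambda\varphi.
$$
Let $A=\{(x,u)\in X\mid x(0)=x_0,\ u\in U\}$, let $\Omega=\{z\in A\mid\varphi(z)=0\}$ be the feasible set, and let
$S_\lambda(c)=\{z\in A\mid\Phi_\lambda(z)<c\}$, so that $S_\lambda(+\infty)=A$. A point $z^*$ of a set $Y\subset X$ is
\emph{inf-stationary} for a function $\Phi$ on $Y$ if it is isolated in $Y$ or
$$
  \liminf_{z\to z^*,\,z\in Y}\frac{\Phi(z)-\Phi(z^*)}{\|z-z^*\|}\ge0.
$$
Every local minimiser is inf-stationary.

\begin{definition}[see \cite{PartI}]\label{Def_Exact}
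The function $\Phi_\lambda$ is \emph{completely exact} on $S_\lambda(c)$ if
\begin{enumerate}
\item $\Phi_\lambda|_A$ and $\mathcal I|_\Omega$ have the same infimum and the same global minimisers;
\item $\Phi_\lambda|_A$ and $\mathcal I|_\Omega$ have the same local minimisers and the same inf-stationary points in
$S_\lambda(c)$.
\end{enumerate}
\end{definition}

For $\rho,\nu\in\mathbb R$ write $\sigma=\sqrt{\rho^2+\nu^2}$, and define
\begin{equation}\label{Def_g}
  g(\rho,\nu)=\sigma^{p'-2}\big((p-1)\rho^2-\nu^2\big)+L\sigma+L\sqrt{(p-1)^2\rho^2+\nu^2},
  \qquad G(\rho)=\sup_{\nu\ge0}g(\rho,\nu),
\end{equation}
with $g(0,0)=0$. Denote by $G_1$ the function $G$ for $L=1$.

\begin{lemma}\label{Lem_G}
The function $G$ is finite and locally Lipschitz on $\mathbb R$, and $G(L^{p-1}\rho)=L^pG_1(\rho)\ge L^p$. Moreover,
$G(\rho)\ge g(\rho,0)=(p-1)|\rho|^{p'}+pL|\rho|$, with equality for all large $|\rho|$.
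\end{lemma}

\begin{definition}
\emph{The critical horizon} $T^*=T^*(p,L,\omega)\in(0,+\infty]$ is the supremum of those $T$ for which the equation
\begin{equation}\label{Riccati}
  \dot r=-\omega(t)\,G\big(r/\omega(t)\big)
\end{equation}
has a positive solution on $[0,T]$.
\end{definition}

\begin{proposition}\label{Prp_Horizon}
Put
$$
  \tau_p=\int_0^\infty\frac{d\rho}{G_1(\rho)},\qquad \gamma_p=\min_{\rho>0}\frac{G_1(\rho)}{\rho}.
$$
\begin{enumerate}
\item If $\omega\equiv1$, then $T^*=\tau_p/L$. One has $\tau_p<\pi/2$ for all $p$, and
$\tau_2=\frac12\ln3+\frac1{\sqrt2}\arctan\sqrt2$.
\item For any weight and any finite $T\le T^*$ one has
$\max_{[0,T]}\omega\big/\min_{[0,T]}\omega\ge e^{\gamma_p(LT-2)}$.
\item If $\omega(t)=e^{-\gamma t}$ with $\gamma\ge0$, then $T^*=+\infty$ if and only if $\gamma\ge\gamma_pL$.
\item One has $\gamma_p\ge\sqrt p+\sqrt{p(p-1)}$, with equality for $p\le2$. In particular, $\gamma_2=2\sqrt2$.
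\end{enumerate}
\end{proposition}

Lemma~\ref{Lem_G} and Proposition~\ref{Prp_Horizon} are proved in Appendix~B.

\section{Complete Exactness for Free-Endpoint Optimal Control Problems}
\label{Sec_Control}

Let problem \eqref{Problem} belong to $\mathcal C_L$. For $z=(x,u)\in A$ let $x_u$ be the trajectory of the system
generated by $u$, and put $y=x-x_u$ and $w=\dot x-f(x,u,\cdot)$. Then
\begin{equation}\label{Deviation}
  \dot y=w+b,\qquad |b|\le L|y|\ \text{ a.e.},\qquad y(0)=0.
\end{equation}
By Gr\"onwall's inequality there are constants $M$ and $C_0$, independent of $z$, such that
\begin{equation}\label{Gronwall}
  \|u\|_\infty+\|x_u\|_\infty+\|x_u\|_{1,p}\le M,\qquad \|y\|_\infty+\|y\|_{1,p}\le C_0\varphi(z).
\end{equation}
For $|u|\le M$, the subgradients of $\theta(\cdot,u,t)$ on the ball $|x|\le M$ are bounded by the oscillation $K_0$ of
$\theta$ on $\{|x|\le M+1,\ |u|\le M,\ 0\le t\le T\}$. Hence for $0\le\alpha\le1$ convexity gives, for a.e.\ $t$,
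$$
  \theta(x-\alpha y,u,t)-\theta(x,u,t)\le\alpha\big(\theta(x_u,u,t)-\theta(x,u,t)\big)\le\alpha K_0|y|.
$$
The same argument applies to $\zeta$. Thus there is $K$, independent of $z$, such that
\begin{equation}\label{Convexity}
  \mathcal I(x-\alpha y,u)\le\mathcal I(z)+K\|\alpha\|_\infty\varphi(z)
  \quad\text{for every continuous }\alpha\colon[0,T]\to[0,1].
\end{equation}
A standard error bound argument now reduces complete exactness to a question about infeasible points.

\begin{lemma}\label{Lem_Reduction}
Let $T>0$ be arbitrary, $\lambda\ge K+1$ and $c\le+\infty$. If $S_\lambda(c)\setminus\Omega$ contains no inf-stationary
point of $\Phi_\lambda$ on $A$, then $\Phi_\lambda$ is completely exact on $S_\lambda(c)$.
\end{lemma}

\begin{proof}
Put $\hat z=(x_u,u)\in\Omega$. Inequality \eqref{Convexity} with $\alpha\equiv1$ gives
$\Phi_\lambda(z)\ge\mathcal I(\hat z)+\varphi(z)$, which implies the first condition of Definition~\ref{Def_Exact}. A
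local minimiser or inf-stationary point of $\Phi_\lambda|_A$ in $S_\lambda(c)$ is feasible by assumption, and it keeps
this property on restriction to $\Omega$.

Conversely, let $z^*$ be inf-stationary for $\mathcal I$ on $\Omega$, and let $0<\eta\le1/C_0$. The function $\varphi$
is continuous on $A$, because $f$ is continuous and $U$ is bounded in $L^m_\infty$. Hence
$\|\hat z-z^*\|\le\|z-z^*\|+C_0\varphi(z)\to0$ as $z\to z^*$ in $A$. For $z\in A$ near $z^*$ it follows that
$$
  \Phi_\lambda(z)-\Phi_\lambda(z^*)\ge-\eta\|\hat z-z^*\|+\varphi(z)\ge-\eta\|z-z^*\|.
$$
So $z^*$ is inf-stationary for $\Phi_\lambda$ on $A$. If $z^*$ is a local minimiser, the same estimate holds with
$\eta=0$.
\end{proof}

The usual descent direction for $\varphi$ solves the linearised equation, but the cost may grow arbitrarily fast along
it. In view of \eqref{Convexity}, we look instead for a descent direction of the form $-\alpha(t)y(t)$ with a positive
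scalar function $\alpha$. This is where the horizon enters.

\begin{lemma}\label{Lem_Descent}
Let $T<T^*$ or $d=1$. There is $a>0$ with the following property. If $y\in W^d_{1,p}(0,T)$ and
$w\in L_p^d(0,T)\setminus\{0\}$ satisfy \eqref{Deviation}, then there is a Lipschitz function
$\alpha\colon[0,T]\to(0,1]$ such that, for $h=-\alpha y$,
$$
  \frac{d}{ds}\Big|_{s=0+}\big\|\,|w+s\dot h|+sL|h|\,\big\|_\omega\le-a\|w\|_\omega.
$$
\end{lemma}

\begin{proof}
\textbf{Step 1.} There is a positive function $r\in C^1[0,T]$ such that, with $\rho=r/\omega$,
\begin{equation}\label{Strict}
  \dot r+\omega\,g(\rho,\nu)<0\quad\text{on }[0,T]
\end{equation}
for all $\nu\ge0$ if $d\ge2$, and for $\nu=0$ if $d=1$. Indeed, if $d\ge2$, then \eqref{Riccati} has a positive solution
on $[0,T]$. By continuous dependence this remains true after a small positive constant is subtracted from the right-hand
side. If $d=1$, note that $\omega g(r/\omega,0)\le Cr$ for $0<r\le1$ and $t\in[0,T]$, and take $r=e^{-(C+1)t}$.

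\textbf{Step 2.} For $t\in[0,T]$ and vectors $y,w\in\mathbb R^d$ define
\begin{align*}
  D&=\langle j(w),y\rangle-\rho|y|^p,\\
  P&=|w|^p-p\rho\langle j(y),w\rangle-L|j(w)||y|-L|j(w)-p\rho j(y)||y|-\frac{\dot r}{\omega}|y|^p.
\end{align*}
Both functions are continuous, and positively homogeneous of degree $p$ in $(y,w)$. We claim that $P>0$ whenever $D=0$
and $(y,w)\ne0$. This is clear if $y=0$. Otherwise we may assume that $|y|=1$. Then $j(w)=\rho y+n$ with $n\perp y$. Put
$\nu=|n|$, which is zero if $d=1$. We have
$$
  |j(w)|=\sigma,\qquad w=\sigma^{p'-2}j(w),\qquad |j(w)-p\rho y|^2=(p-1)^2\rho^2+\nu^2.
$$
Therefore $P=-g(\rho,\nu)-\dot r/\omega$, which is positive by \eqref{Strict}.

It follows that $|D|$ is bounded away from zero on the compact set where $|y|^p+|w|^p=1$ and $P\le0$. By compactness and
homogeneity there are $N,\kappa>0$ such that
\begin{equation}\label{Finsler}
  P+N|D|\ge\kappa|w|^p\quad\text{for all }t,y,w.
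\end{equation}

\textbf{Step 3.} Evaluate $D$ and $P$ along the given functions $y(t)$, $w(t)$, and put
$$
  \alpha(t)=\exp\Big(-NT+N\int_0^t\sign D(t')\,dt'\Big).
$$
Then $e^{-2NT}\le\alpha\le1$ and $\dot\alpha D=N\alpha|D|$ a.e. The function $s\mapsto(|w+s\dot h|+sL|h|)^p$ is convex
for $s\ge0$, so we may differentiate under the integral sign. The derivative in the statement equals
$-\|w\|_\omega^{1-p}J$, where
$$
  J=\int_0^T\omega\Big(\dot\alpha\langle j(w),y\rangle
  +\alpha\big(|w|^p+\langle j(w),b\rangle-L|j(w)||y|\big)\Big)dt.
$$
Now $\omega\dot\alpha\langle j(w),y\rangle=N\omega\alpha|D|+\dot\alpha r|y|^p$. Since $y(0)=0$ and $r(T)>0$, integration
by parts gives
$$
  \int_0^T\dot\alpha r|y|^p\,dt\ge-\int_0^T\alpha\big(\dot r|y|^p+pr\langle j(y),w+b\rangle\big)dt.
$$
The terms containing $b$ add up to $\omega\alpha\langle j(w)-p\rho j(y),b\rangle$. Using $|b|\le L|y|$ and
\eqref{Finsler}, we obtain
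$$
  J\ge\int_0^T\omega\alpha\,(P+N|D|)\,dt\ge\kappa e^{-2NT}\|w\|_\omega^p.
$$
Thus one can take $a=\kappa e^{-2NT}$.
\end{proof}

\begin{theorem}\label{Th_Short}
Suppose that problem \eqref{Problem} belongs to $\mathcal C_L$, and that $T<T^*$ or $d=1$. Then $\Phi_\lambda$ is
completely exact on the whole set $A$ for all sufficiently large $\lambda$.
\end{theorem}

\begin{proof}
Let $\lambda>\max\{K+1,K/a\}$ and $z=(x,u)\in A\setminus\Omega$. Take $h=-\alpha y$ from Lemma~\ref{Lem_Descent}. For
$s\ge0$ one has $(x+sh,u)\in A$ and
\begin{equation}\label{Majorant}
  \varphi(x+sh,u)\le\big\|\,|w+s\dot h|+sL|h|\,\big\|_\omega,
\end{equation}
with equality at $s=0$. Together with \eqref{Convexity}, applied to $s\alpha$, this gives
$$
  \limsup_{s\to+0}\frac{\Phi_\lambda(x+sh,u)-\Phi_\lambda(x,u)}{s}\le(K-a\lambda)\varphi(z)<0.
$$
So $z$ is not inf-stationary, and Lemma~\ref{Lem_Reduction} applies.
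\end{proof}

The horizon in Theorem~\ref{Th_Short} cannot be increased, even for smooth regulator problems of the form
\begin{equation}\label{Regulator}
\begin{split}
  &\min\ \frac12\int_0^T\big(\langle Q(t)x,x\rangle+|u|^2\big)dt+\frac12\langle Q_Tx(T),x(T)\rangle\\
  &\text{subject to }\ \dot x=f_0(x,t)+u,\quad x(0)=0,\quad |u(t)|\le1\ \text{ a.e.}
\end{split}
\end{equation}

\begin{theorem}\label{Th_Long}
Let $d\ge2$ and $T>T^*$. There exist a $C^\infty$ map $f_0$ with $f_0(0,t)=0$ and $\|\nabla_xf_0\|\le L$, symmetric
positive definite matrices $Q(t)$, of class $C^\infty$ in $t$, and $Q_T$, and constants $\lambda_0,c_1,c_2>0$ with the
following property. For every $\lambda\ge\lambda_0$ the penalty function of problem \eqref{Regulator} has a local
minimiser $z_\lambda$ on $A$ such that
\begin{enumerate}
\item $\varphi(z_\lambda)\ge c_1\lambda$ and $\Phi_\lambda(z_\lambda)\le c_2\lambda^2$;
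\item every continuous path in $A$ from $z_\lambda$ to $\Omega$ contains a point $z$ with
$\Phi_\lambda(z)\ge\Phi_\lambda(z_\lambda)+c_1\lambda^2$.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~A. This problem belongs to $\mathcal C_L$, and $(0,0)$ is the unique global minimiser of
$\Phi_\lambda$ for every $\lambda\ge0$. For $\omega\equiv1$ and $q=+\infty$ it satisfies the assumptions of
\cite[Theorem~3]{PartI} for every $c>0$, by \cite[Proposition~1]{PartI}. We can now say how the threshold in that
theorem depends on $c$ for this problem. Write
\begin{equation}\label{Form}
  [x,h]=\int_0^T\langle Qx,h\rangle\,dt+\langle Q_Tx(T),h(T)\rangle.
\end{equation}

\begin{corollary}\label{Cor_Level}
For the problem of Theorem~\ref{Th_Long}, let $\Lambda(c)$ be the infimum of those $\lambda^*\ge0$ for which
$\Phi_\lambda$ is completely exact on $S_\lambda(c)$ whenever $\lambda\ge\lambda^*$. Then there is $C>0$ such that
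$C^{-1}\sqrt c\le\Lambda(c)\le C\sqrt c$ for all large $c$.
\end{corollary}

\begin{proof}
If $\lambda_0\le\lambda<\sqrt{c/c_2}$, then $z_\lambda\in S_\lambda(c)\setminus\Omega$. This gives the lower bound.

Let $z=(x,u)\in S_\lambda(c)\setminus\Omega$ have residual $w$, and let $\dot h=\nabla_xf_0(x,t)h-w$, $h(0)=0$. Then
$\|h\|_\infty+\|h\|_{1,p}\le C_0\varphi(z)$, as in \eqref{Gronwall}, and the residual of $(x+sh,u)$ is $(1-s)w+o(s)$.
Since $[x,x]<2c$, the derivative of $\Phi_\lambda$ in the direction $(h,0)$ satisfies
$$
  [x,h]-\lambda\varphi(z)\le(C'\sqrt c-\lambda)\varphi(z),
$$
with $C'$ independent of $z$, $\lambda$ and $c$. The upper bound follows from Lemma~\ref{Lem_Reduction}.
\end{proof}

\begin{remark}
The direction $h$ in this proof shows that $\varphi$ decreases at a rate of at least $1/C_0$ at every point of
$A\setminus\Omega$. Thus the example satisfies the global descent condition of \cite[Theorem~2]{PartII}. The Lipschitz
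continuity of the cost in that theorem cannot be replaced by convexity.
\end{remark}

\begin{remark}
By Theorem~\ref{Th_Short} and Proposition~\ref{Prp_Horizon}, the weight $e^{-\gamma_pLt}$ gives complete exactness on
$A$, for large $\lambda$, for every problem in $\mathcal C_L$ and every horizon. It varies on $[0,T]$ by the factor
$e^{\gamma_pLT}$. Conversely, if a weight gives this guarantee for some $T$ and some $d\ge2$, then $T\le T^*$ by
Theorem~\ref{Th_Long}, and so it varies by a factor of at least $e^{\gamma_p(LT-2)}$. In this sense the exponential
weight is optimal up to a factor independent of $L$ and $T$.
\end{remark}

\section{Complete Exactness for Free-Endpoint Differential Inclusions}
\label{Sec_Incl}

The same horizon governs the second problem treated in \cite{PartI}, namely
\begin{equation}\label{Inclusion}
  \min\ \mathcal I(x)=\int_0^T\theta(x(t),t)\,dt+\zeta(x(T))\quad\text{subject to}\quad
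  \dot x(t)\in F(x(t),t),\quad x(0)=x_0.
\end{equation}
Here $A=\{x\in W^d_{1,p}(0,T)\mid x(0)=x_0\}$ and $\varphi(x)=\|\dist(\dot x,F(x,\cdot))\|_\omega$.

\begin{theorem}
Consider problems \eqref{Inclusion} in which $\theta$ and $\zeta$ are continuous and convex in $x$, while $F$ is
continuous, has nonempty compact convex values, and is $L$-Lipschitz in $x$ in the Hausdorff metric.
\begin{enumerate}
\item If $T<T^*$ or $d=1$, then for every such problem $\Phi_\lambda$ is completely exact on $A$ for all large $\lambda$.
\item If $T>T^*$ and $d\ge2$, then there is such a problem for which $\Phi_\lambda$ has an infeasible local minimiser
for every large $\lambda$. Its cost is quadratic, and the support function of $F$ is $C^\infty$ in $(x,t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} We replace $x_u$ by a trajectory in the spirit of Filippov \cite{Filippov}. The projection $\Pi_F(v;x,t)$
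of $v$ onto $F(x,t)$ is continuous in $(v,x,t)$. Given $x\in A$, put $v(t)=\Pi_F(\dot x(t);x(t),t)$ and $w=\dot x-v$, so
that $\varphi(x)=\|w\|_\omega$. The equation
$$
  \dot{\hat x}=\Pi_F(v(t);\hat x,t),\qquad \hat x(0)=x_0,
$$
has a Carath\'eodory right-hand side of linear growth, and hence a solution $\hat x$ on $[0,T]$. This solution is
feasible, and $|v-\dot{\hat x}|=\dist(v,F(\hat x,t))\le L|x-\hat x|$. Thus $y=x-\hat x$ satisfies \eqref{Deviation}.
Feasible trajectories are uniformly bounded, so \eqref{Gronwall} and \eqref{Convexity} hold with $\hat x$ in place of
$x_u$. The inequality
$$
  |\dist(v,F(x,t))-\dist(v',F(x',t))|\le|v-v'|+L|x-x'|
$$
shows that $\varphi$ is continuous. Since $v(t)\in F(x(t),t)$, it also gives \eqref{Majorant}. The proofs of
Lemma~\ref{Lem_Reduction} and Theorem~\ref{Th_Short} use nothing else.

\textbf{Part 2.} Take the data of Theorem~\ref{Th_Long}, let $F(x,t)$ be the closed unit ball centred at $f_0(x,t)$, and
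let $\mathcal I(x)=\frac12[x,x]$. The penalty function differs from the function $\Phi_\lambda(x,0)$ of problem
\eqref{Regulator} by at most $\lambda\|1\|_\omega$. It is sequentially weakly lower semicontinuous, because the distance
to the unit ball is convex. Step~3 of the proof of Theorem~\ref{Th_Long} therefore applies with the control omitted.
\end{proof}

\section{Conclusions}

For $L$-Lipschitz systems with bounded controls and costs convex in the state, the restriction to a sublevel set in the
theorems of \cite{PartI} can be dropped when $LT<\tau_p$ or $d=1$. In general it cannot be dropped when $LT>\tau_p$ and
$d\ge2$, however large the penalty parameter is. An exponentially decaying weight removes the obstruction, and the best
possible rate of decay is $\gamma_pL$.

We have not decided the borderline case $T=T^*$, $d\ge2$. Our counterexamples depend on time, and the critical horizon
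for the smaller class of autonomous problems may be larger.

\section*{Appendix A. The Proof of Theorem~\ref{Th_Long}}

The value of a Lipschitz vector field along a curve and its Jacobian along that curve can be prescribed independently.
We first construct a curve $\bar x$ that satisfies the stationarity conditions for any field with value $B_0\bar x$ and
Jacobian $B_1$ along it. We then build one field that traps trajectories near a closely spaced family of dilations of
$\bar x$.

\begin{lemma}\label{Lem_Reference}
Let $d\ge2$ and $T>T^*$. There exist $t_0\in(0,T)$, a $C^\infty$ curve $\bar x\colon[0,T]\to\mathbb R^d$, $C^\infty$
matrix functions $B_0,B_1,Q$ on $[0,T]$, and a matrix $Q_T$ such that
\begin{enumerate}
\item $\|B_0(t)\|<L$ and $\|B_1(t)\|<L$ on $[0,T]$, and $B_0=B_1=0$ on $[0,t_0]$;
\item $Q(t)$ and $Q_T$ are symmetric and positive definite;
\item $\bar x(0)=0$, $\bar x(t)\ne0$ for $t>0$, the function $w=\dot{\bar x}-B_0\bar x$ has no zeros, and
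$\|w\|_\omega=1$;
\item the function $\psi=\omega j(w)$ satisfies $\dot\psi=-B_1^\top\psi+Q\bar x$ and $\psi(T)=-Q_T\bar x(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We claim that for all small $t_0>0$ every solution of \eqref{Riccati} with $r(t_0)>0$ becomes negative
before time $T$.

Fix $T'\in(T^*,T)$ and $\delta>0$ with $2\delta<L^p\int_{T'}^T\omega\,dt$. For $n=1,2$ let $r_n$ be the solution with
$r_n(T')=n\delta$, continued to the left. These solutions are decreasing, hence positive, and neither extends to
$[0,T']$ because $T'>T^*$. So $r_n(t)\to+\infty$ as $t\downarrow s_n$, where $0\le s_1\le s_2$. By Lemma~\ref{Lem_G},
near $s_n$ the function $\varrho=r_n^{1-p'}$ solves the linear equation
$$
  \dot\varrho=\omega^{1-p'}+p'L\varrho,\qquad \varrho(s_n)=0.
$$
If $s_2=0$, this would force $r_1=r_2$. Hence $s_2>0$.

A solution $r$ starting at $t_0\le s_2$ is bounded above, so it lies below $r_2$ wherever both are defined. If it stayed
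nonnegative on $[t_0,T)$, we would have $r(T')\le2\delta$ and $\dot r\le-L^p\omega$, contrary to the choice of $\delta$.
This proves the claim.

\textbf{Step 2.} Identify a plane in $\mathbb R^d$ with $\mathbb C$, keeping the real inner product. We take $B_0$ and
$B_1$ to be multiplication by complex numbers $b_0$ and $b_1$ on this plane, and zero on its orthogonal complement. For
$\xi=\rho+i\nu\ne0$ put
$$
  \Gamma(\rho,\nu,b_0,b_1)=|\xi|^{p'-2}\big((p-1)\rho^2-\nu^2\big)+\langle p\rho-\xi,b_0\rangle+\langle\xi,b_1\rangle.
$$
By \eqref{Def_g}, the supremum of $\Gamma(\rho,\cdot)$ over the convex set $V=\{\nu>0,\ |b_0|<L,\ |b_1|<L\}$ is
$G(\rho)$.

Suppose that smooth functions $r,\nu,b_0,b_1,\mu$ on $(0,T]$ satisfy
\begin{equation}\label{Controlled}
  \dot r=\mu-\omega\,\Gamma(\rho,\nu,b_0,b_1),\qquad \rho=r/\omega,\qquad \xi=\rho+i\nu\ne0.
\end{equation}
Put $k=|\xi|^{p'-2}\xi$, and let $\bar x$ be a nonzero solution of $\dot{\bar x}=(k+b_0)\bar x$ in $\mathbb C$. Then
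$w=k\bar x\ne0$ and $\psi=\omega\xi j(\bar x)$. Consequently,
$\langle\psi,b\bar x\rangle=\omega|\bar x|^p\langle\xi,b\rangle$ for all $b\in\mathbb C$. Taking $b=1$ and then
differentiating, we obtain for $v=\dot\psi+B_1^\top\psi$ that
\begin{equation}\label{Signs}
\begin{split}
  \langle\psi,\bar x\rangle&=r|\bar x|^p,\\
  \langle v,\bar x\rangle
  &=|\bar x|^p\big(\dot r+\omega\langle p\rho-\xi,k+b_0\rangle+\omega\langle\xi,b_1\rangle\big)=\mu|\bar x|^p.
\end{split}
\end{equation}
We shall arrange that $\mu>0$, $|b_0|<L$, $|b_1|<L$ and $r(T)<0$.

\textbf{Step 3.} Near $t=0$ take the real solution of
$$
  \dot{\bar x}=(\psi/\omega)^{p'-1},\qquad \dot\psi=\bar x,\qquad \bar x(0)=0,\quad\psi(0)=1.
$$
Choose $t_0$ as in Step~1 and so small that this solution exists on $[0,2t_0]$. It is smooth, with $\psi>0$ and
$\dot{\bar x}>0$. For $t>0$ it has the form described in Step~2, with
$$
  r=\psi\,\bar x^{1-p}>0,\qquad \nu=b_0=b_1=0,\qquad \mu=\bar x^{2-p}>0.
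$$
We keep these functions on $(0,t_0]$ and continue them to $[t_0,T]$ as follows.

By Step~1 and continuous dependence, there is $\vartheta\in(0,1)$ such that the solution of
$\dot{\tilde r}=-\vartheta\omega G(\tilde r/\omega)$, $\tilde r(t_0)=r(t_0)$, is negative at some $t_1<T$. Extend
$\tilde r$ to $[t_1,T]$ as a constant. Since $G\ge L^p$, the function $\dot{\tilde r}+\omega G(\tilde r/\omega)$ has a
positive lower bound. By the continuity of $G$ and $\Gamma$, a finite covering of $[t_0,T]$ gives a step function
$(\tilde\nu,\tilde b_0,\tilde b_1)$ with values in $V$ such that
$$
  \tilde\mu:=\dot{\tilde r}+\omega\,\Gamma(\tilde r/\omega,\tilde\nu,\tilde b_0,\tilde b_1)
$$
also has a positive lower bound.

Mollify $(\tilde\nu,\tilde b_0,\tilde b_1,\tilde\mu)$, and join the result to the functions of the initial arc by a
smooth convex combination on a short interval $[t_0,t_0+\delta']$. This gives uniformly bounded smooth continuations
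$(\nu,b_0,b_1,\mu)$ that are arbitrarily close to $(\tilde\nu,\tilde b_0,\tilde b_1,\tilde\mu)$ in $L^1(t_0,T)$. They
satisfy $\mu>0$, $|b_0|<L$ and $|b_1|<L$, and $\nu\ge\min\tilde\nu>0$ on $[t_0+\delta',T]$. As $\tilde r(t_0)>0$, the
quantity $|\tilde r/\omega+i\nu|$ is bounded away from zero on $[t_0,T]$, uniformly for small $\delta'$. The function
$\Gamma$ is Lipschitz on compact subsets of $\{\xi\ne0\}$. By Gr\"onwall's inequality, for a sufficiently good
approximation the solution $r$ of \eqref{Controlled} extends to $[t_0,T]$ and is as close to $\tilde r$ as we wish. In
particular, $\xi\ne0$ and $r(T)<0$. Continue $\bar x$ as in Step~2.

\textbf{Step 4.} If $v,x\in\mathbb R^d$ and $\langle v,x\rangle>0$, then the matrix
$$
  \mathcal Q(v,x)=\frac{vv^\top}{\langle v,x\rangle}+I-\frac{xx^\top}{|x|^2}
$$
is symmetric, positive definite, and maps $x$ to $v$. By \eqref{Signs} we can define $Q(t)=\mathcal Q(v(t),\bar x(t))$
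and $Q_T=\mathcal Q(-\psi(T),\bar x(T))$. On $(0,t_0]$ one has $v=\bar x$ and $Q=I$, so $Q$ is smooth on $[0,T]$.
Finally, multiply $\bar x$ by $\|w\|_\omega^{-1}$, and $Q$ and $Q_T$ by $\|w\|_\omega^{2-p}$. This gives
$\|w\|_\omega=1$ and preserves the other properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_Long}]
We use the objects of Lemma~\ref{Lem_Reference} and the form \eqref{Form}.

\textbf{Step 1. The vector field.} Put $\delta_0=\min_{[t_0,T]}|\bar x|>0$. Choose $\beta\in C^\infty[0,T]$ that
vanishes on $[0,t_0]$ and is positive on $(t_0,T]$. Let $\chi_0\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on
$(-\infty,-2]$ and to $0$ on $[0,+\infty)$, with $|\chi_0'|\le1$. For $\eta>0$ put
$\chi(y)=\chi_0(\eta\ln(|y|/\eta))$, $\chi(0)=1$. Then $\chi$ is smooth, $\chi(y)=0$ for $|y|\ge\eta$, $\chi(y)=1$ for
$|y|\le\eta_0:=\eta e^{-2/\eta}$, and $|y||\nabla\chi(y)|\le\eta$. Define
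$$
  \Psi(y,t)=\chi(y)\Big(\big(B_1(t)-B_0(t)\big)y-\beta(t)|y|^2\psi(t)\Big).
$$
Uniformly in $(y,t)$ one has $B_0+\nabla_y\Psi=(1-\chi)B_0+\chi B_1+O(\eta)$ as $\eta\to0$. Fix $\eta<\delta_0/3$ so
small that $\|B_0+\nabla_y\Psi\|\le L$ everywhere.

For $\varepsilon\in(0,1)$, to be chosen in Step~2, put $R_n=(1+\varepsilon)^n$ and
$$
  f_0(x,t)=B_0(t)x+\sum_{n=0}^\infty\varepsilon R_n\,\Psi\Big(\frac{x-R_n\bar x(t)}{\varepsilon R_n},t\Big).
$$
All terms vanish for $t\le t_0$. For $t\ge t_0$ the $n$th term is supported in the ball with centre $R_n\bar x(t)$ and
radius $\varepsilon\eta R_n$. The centres lie in order on one ray, and consecutive centres are at distance at least
$\varepsilon R_n\delta_0>\varepsilon\eta(R_n+R_{n+1})$. So the balls are pairwise disjoint. Moreover, the $n$th ball
lies in $\{|x|\ge2\delta_0R_n/3\}$, so the sum is locally finite. Hence $f_0$ is smooth, $f_0(0,t)=0$, and
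$\|\nabla_xf_0\|\le L$.

\textbf{Step 2. The barrier.} Given $\lambda\ge1$, choose $R=R_n$ with $R_n\le\lambda<R_{n+1}$, and put $s=R/\lambda$.
Then $1/2\le s\le1$ and $1-s\le\varepsilon$. Consider $x=R(\bar x+h)$, where
\begin{equation}\label{Tube}
  h\in W^d_{1,p}(0,T),\qquad h(0)=0,\qquad \max_{[t_0,T]}|h|\le\varepsilon\eta_0.
\end{equation}
On the whole interval $[0,T]$ we have
$$
  \dot x-f_0(x,t)=R(w+v),\qquad v:=\dot h-B_1h+\varepsilon^{-1}\beta|h|^2\psi.
$$
Integration by parts and the last assertion of Lemma~\ref{Lem_Reference} give
$$
  \ell:=\int_0^T\langle\psi,v\rangle\,dt=Z-[\bar x,h],\qquad
  Z:=\frac1\varepsilon\int_0^T\beta|\psi|^2|h|^2\,dt\ge0.
$$
By H\"older's inequality, $\|w+v\|_\omega\ge\int_0^T\langle\psi,w+v\rangle\,dt=1+\ell$. Put
$\Delta=\|w+v\|_\omega-1-\ell\ge0$. Then
\begin{equation}\label{Energy}
\begin{split}
  E(h):=\frac{\Phi_\lambda(x,0)-\Phi_\lambda(R\bar x,0)}{\lambda R}
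  &=(s-1)[\bar x,h]+\frac s2[h,h]+Z+\Delta\\
  &\ge-2\varepsilon^2[\bar x,\bar x]+\frac18[h,h]+Z+\Delta.
\end{split}
\end{equation}
We claim that if $\varepsilon$ is small enough, then for all $\lambda\ge1$
\begin{equation}\label{Barrier}
  \max_{[t_0,T]}|h|=\varepsilon\eta_0\quad\Longrightarrow\quad E(h)>\varepsilon^2.
\end{equation}

Suppose that the maximum equals $\varepsilon\eta_0$ and $E(h)\le\varepsilon^2$. Below, $C$ and $\kappa$ denote positive
constants independent of $\varepsilon$, $\lambda$ and $h$. By \eqref{Energy}, each of $[h,h]$, $Z$ and $\Delta$ is at
most $C\varepsilon^2$. Hence $|\ell|\le C\varepsilon$, and for small $\varepsilon$
$$
  \int_0^T\omega\big(|w+v|^p-|w|^p-p\langle j(w),v\rangle\big)dt=(1+\ell+\Delta)^p-1-p\ell\le C\varepsilon^2.
$$
The values of $w$ form a compact subset of $\mathbb R^d\setminus\{0\}$, near which the Hessian of $|\cdot|^p$ is
uniformly positive definite. So the integrand is at least $\kappa|v|^2$ for small $|v|$. Being convex in $v$, it is at
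least $\kappa\min\{|v|,|v|^2\}$ for all $v$. Treating the sets $\{|v|\le1\}$ and $\{|v|>1\}$ separately, we get
$$
  \int_{t'}^{t}|v|\le C\varepsilon\big((t-t')^{1/2}+\varepsilon\big),\qquad 0\le t'\le t\le T.
$$
On $[t_0,T]$ one has $|\dot h|\le|v|+C\varepsilon$, and therefore
$$
  |h(t)-h(t')|\le C\varepsilon\big(|t-t'|^{1/2}+\varepsilon\big),\qquad t,t'\in[t_0,T].
$$
With this last constant $C$, fix $l_0\in(0,T-t_0)$ such that $Cl_0^{1/2}\le\eta_0/4$. If $C\varepsilon\le\eta_0/4$, then
$|h|\ge\varepsilon\eta_0/2$ on a subinterval of $[t_0,T]$ of length $l_0$ containing a maximum point of $|h|$. Thus
$$
  Z\ge\frac{\varepsilon\eta_0^2}{4}\,\min_{t_0\le t\le T-l_0}\int_t^{t+l_0}\beta|\psi|^2\ge\kappa\varepsilon.
$$
For small $\varepsilon$ this contradicts $Z\le C\varepsilon^2$, and \eqref{Barrier} follows. Fix such an $\varepsilon$.
This determines $f_0$ independently of $\lambda$.

\textbf{Step 3. The local minimiser.} Let $\mathcal K$ be the set of all $(R(\bar x+h),u)\in A$ with $h$ as in
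\eqref{Tube}, and let $\mathcal K'$ be the subset on which the maximum in \eqref{Tube} equals $\varepsilon\eta_0$. For
$|u|\le1$ one has $\Phi_\lambda(x,u)\ge\Phi_\lambda(x,0)-\lambda\|1\|_\omega$. Since $R\ge\lambda/2$, it follows from
\eqref{Barrier} that for all large $\lambda$
\begin{equation}\label{Wall}
  \Phi_\lambda\ge\Phi_\lambda(R\bar x,0)+\varepsilon^2\lambda^2/4\quad\text{on }\mathcal K'.
\end{equation}

Along a minimising sequence for $\Phi_\lambda$ on $\mathcal K$ the values of $\varphi$ are bounded, so the states are
bounded in $W^d_{1,p}$ by \eqref{Gronwall}. Pass to a subsequence along which the states converge weakly and uniformly,
and the controls converge weakly$^*$ in $L^d_\infty$. The limit $z_\lambda$ belongs to $\mathcal K$, and the residuals
converge weakly in $L_p^d$ to its residual. By weak lower semicontinuity, $z_\lambda$ minimises $\Phi_\lambda$ on
$\mathcal K$. By \eqref{Wall} it lies in $\mathcal K\setminus\mathcal K'$, which is open in $A$. Hence $z_\lambda$ is a
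local minimiser on $A$, and
$$
  \Phi_\lambda(z_\lambda)\le\Phi_\lambda(R\bar x,0)=\tfrac12R^2[\bar x,\bar x]+\lambda R\le c_2\lambda^2.
$$
Every $(x,u)\in\mathcal K$ satisfies $|x(T)|\ge\delta_0\lambda/3$, so
$C_0\varphi(x,u)\ge\delta_0\lambda/3-M$ by \eqref{Gronwall}. This proves the first assertion, and shows that
$\mathcal K\cap\Omega=\emptyset$ for large $\lambda$. A continuous path from $z_\lambda$ to $\Omega$ must therefore meet
$\mathcal K'$, and \eqref{Wall} gives the second assertion.
\end{proof}

\section*{Appendix B. Computation of the Critical Horizon}

\begin{proof}[Proof of Lemma~\ref{Lem_G}]
Replacing $(\rho,\nu)$ by $L^{p-1}(\rho,\nu)$ in \eqref{Def_g} gives the scaling identity, and $G$ is even. So let $L=1$
and $\rho\ge0$. As a function of $\sigma\ge\rho$, $\sigma>0$,
\begin{align}
  g&=p\rho^2\sigma^{p'-2}-\sigma^{p'}+\sigma+\sqrt{\sigma^2+p(p-2)\rho^2},\label{gSigma}\\
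  \partial_\sigma g&=p'\sigma^{p'-3}\big((2-p)\rho^2-\sigma^2\big)+1+\frac{\sigma}{\sqrt{\sigma^2+p(p-2)\rho^2}}.
  \label{gDeriv}
\end{align}
With $\kappa=\min\{1,p-1\}$ this gives $\partial_\sigma g\le-\kappa p'\sigma^{p'-1}+1+1/\kappa$, which is negative for
$\sigma$ larger than some $\sigma_0=\sigma_0(p)$. Hence the supremum in \eqref{Def_g} is attained at some
$\sigma\le\max\{\rho,\sigma_0\}$, and it is attained at $\nu=0$ when $\rho\ge\sigma_0$.

If $\rho\le1$, the choice $\sigma=1$ gives $G_1(\rho)\ge p\rho^2+\sqrt{1-\rho^2}\ge1$. If $\rho>1$, then
$G_1(\rho)\ge g(\rho,0)>1$. Since $g$ tends to zero at the origin, for bounded $\rho$ the maximising pairs $(\rho,\nu)$
lie in a compact set that does not contain the origin. The function $g$ is smooth near this set, so $G_1$ is locally
Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prp_Horizon}]
\textbf{Part 1.} Separation of variables gives $T^*=\int_0^\infty d\rho/G(\rho)=\tau_p/L$. For $p=2$ and $L=1$, formula
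\eqref{gSigma} reads $g=2\rho^2-\sigma^2+2\sigma$. Maximising over $\sigma\ge\rho$, we obtain
$$
  \tau_2=\int_0^1\frac{d\rho}{1+2\rho^2}+\int_1^\infty\frac{d\rho}{\rho^2+2\rho}
  =\frac{\arctan\sqrt2}{\sqrt2}+\frac{\ln3}2.
$$
For general $p$ put $\rho=\cos t\,\sin^{1-p}t$ and $\nu=\sin^{2-p}t$, where $0<t<\pi/2$. Then $\rho$ decreases from
$+\infty$ to $0$, and for $L=1$ each of the last two terms of $g$ in \eqref{Def_g} exceeds $\nu$. Hence
$$
  G_1(\rho)>\frac{(p-1)\cos^2t-\sin^2t}{\sin^pt}+2\sin^{2-p}t=-\dot\rho,
$$
and $\tau_p=\int_0^{\pi/2}\big(-\dot\rho/G_1(\rho)\big)\,dt<\pi/2$.

\textbf{Part 2.} Let $\omega_-$ and $\omega_+$ be the minimum and maximum of $\omega$ on $[0,T]$. For any $T'<T$,
equation \eqref{Riccati} has a positive solution on $[0,T']$. By Lemma~\ref{Lem_G} it satisfies
$$
  -\dot r\ge\max\big\{L^p\omega_-,\ \gamma_pLr,\ (p-1)\omega_+^{1-p'}r^{p'}\big\}.
$$
By the first bound, $r$ spends time at most $1/L$ below $L^{p-1}\omega_-$. By the third, it spends time at most $1/L$
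above $L^{p-1}\omega_+$. By the second, it spends time at most $\ln(\omega_+/\omega_-)/(\gamma_pL)$ in between. Thus
$LT'\le2+\gamma_p^{-1}\ln(\omega_+/\omega_-)$, and it remains to let $T'\to T$.

\textbf{Part 3.} If $T^*=+\infty$, then Part~2 gives $\gamma T\ge\gamma_p(LT-2)$ for all $T$, so $\gamma\ge\gamma_pL$.
Conversely, the range of $G(\rho)/\rho$ on $(0,+\infty)$ is $[\gamma_pL,+\infty)$. If $\gamma\ge\gamma_pL$, choose
$\rho_0>0$ with $G(\rho_0)=\gamma\rho_0$. Then $r=\rho_0e^{-\gamma t}$ solves \eqref{Riccati} for all $t\ge0$.

\textbf{Part 4.} Let $L=1$. At $\sigma=\sqrt p\,\rho$ formula \eqref{gSigma} gives
$g=(\sqrt p+\sqrt{p(p-1)})\rho$, which proves the inequality. Let $p\le2$. The square root in \eqref{gSigma} is then
concave in $\sigma$, and the sum of the first two terms has second derivative
$$
  p'\sigma^{p'-4}\big((2-p)(p'-3)\rho^2-(p'-1)\sigma^2\big)<0\qquad(\sigma\ge\rho>0).
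$$
So $g$ is concave in $\sigma$. By \eqref{gDeriv}, at $\sigma=\sqrt p\,\rho$ one has
$\partial_\sigma g=-2\sigma^{p'-1}+1+(p-1)^{-1/2}$, which vanishes for a suitable $\rho>0$. For this $\rho$ the maximum
is attained at $\sigma=\sqrt p\,\rho$, and hence $G_1(\rho)/\rho=\sqrt p+\sqrt{p(p-1)}$.
\end{proof}

\end{document}
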